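# Exact equilibria of multi-agent systems with two leaders: universality and an unconditional $n^{\Omega(k)}$ lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of Ma, Zheng, Wu and Wang, $n$ followers run the linear consensus protocol on a connected undirected graph. Two leaders each link to $k$ followers and try to pull the average limit state towards their own. Those authors characterized the optimal topologies, that is, the pure equilibria, for $k=1$. In this paper, we determine the complexity of the general game. We show that, with unit weights only, it simulates every matrix game described by a list of equality rules. Each rule is reproduced with arbitrarily small relative error and no additive error. It follows that deciding whether a given follower is ever linked in an exact mixed equilibrium is EXP-complete. Moreover, there is a constant $c>0$ such that, for every sufficiently large fixed $k$, no deterministic algorithm finds even one strategy used in an exact equilibrium in time $O(n^{ck})$. This bound needs no complexity assumption, and it matches the $n^{O(k)}$ cost of solving the whole outcome matrix. When $k$ is part of the input, we also show that the existence of an optimal topology is $\Sigma_2^p$-complete, and that some small constant accuracy is unattainable in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

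**Keywords:** multi-agent systems; zero-sum game; containment control; optimal topology; computational complexity

## 1. Introduction

The behavior of a multi-agent system can be steered through a few agents that receive external signals. When two parties steer the same system towards different targets, choosing these agents becomes a game. Such games are used to model advertising, political campaigns and the defense of networked control systems. For linear dynamics, one system of linear equations gives the outcome of any pair of choices. It is natural to hope that the equilibria also have a simple description.

### 1.1 Related works

The linear consensus protocol is analyzed in [2]. With several static leaders, the followers converge into the convex hull of the leaders' states [3]. On this basis, Ma *et al.* [1] introduced the zero-sum game $\mathcal G^k(G_F)$, in which each of two leaders links to $k$ vertices of the followers' graph $G_F$. For $k=1$ they gave a necessary and sufficient condition for a topology to be optimal, and they solved the game on circulant graphs and on graphs with a center node. Grabisch *et al.* [8] studied a related game, also with one link per player.

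For several links, much of the literature concerns the best response to a fixed opponent. The objective is submodular, so greedy selection gives a constant-factor approximation [4–6]. Boyd *et al.* [7] proved that the response problem is NP-hard to approximate within some constant factor when the selected agents become stubborn. For other diffusion models, NP-hardness is known for best responses [9] and for the existence of pure equilibria [10]. These results do not determine the cost of solving $\mathcal G^k(G_F)$, a symmetric game whose value is known in advance.

Stronger bounds are known for games whose payoffs can be programmed freely. Feigenbaum, Koller and Shor [11] proved that computing the value of a zero-sum game given by a Boolean circuit is EXP-complete. Approximation, pure equilibria and Boolean games are treated in [12–14]. For pebble games played over many rounds, Adachi *et al.* [15] and Berkholz [16] derived unconditional $n^{\Omega(k)}$ bounds from the time hierarchy theorem. In contrast, $\mathcal G^k(G_F)$ has one round, both players may choose any $k$ vertices, and the only input besides $k$ is an unweighted graph.

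### 1.2 Our results

The game can always be solved in time $n^{O(k)}$, by linear programming on its $\binom nk\times\binom nk$ outcome matrix. We show that for exact equilibria this method is optimal, up to the constant in the exponent. There are three contributions.

First, we prove a universality theorem (Theorem 1). A matrix game described by equality rules can be embedded in $\mathcal G^k(G_F)$, with a small relative error in each rule. The graph has polynomial size, although the matrix may be exponentially large, and $k$ is linear in the number of equalities.

Second, we determine the complexity of exact mixed equilibria (Theorem 2). Deciding whether a follower is ever linked in equilibrium is EXP-complete. For every large fixed $k$, finding a single strategy used in equilibrium requires deterministic time $n^{\Omega(k)}$. In particular, the game has no exact polynomial-time solution even if $\mathrm P=\mathrm{NP}$. To our knowledge, this is the first unconditional bound of this kind for a consensus game.

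Third, we show that exact equilibria may need $n^{\Omega(k)}$ strategies for fixed $k\ge9$ (Theorem 3). With $k$ in the input, the existence of an optimal topology is $\Sigma_2^p$-complete (Theorem 4). Finally, some constant accuracy is unattainable efficiently on graphs of bounded degree, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5).

The proof borrows several classical devices: Gremban's doubling of vertices to represent signed couplings [17], the Wheatstone bridge, alternating machines [18], and the use of the hierarchy theorem in [15, 16]. The new step is to make the leaders' own links operate the bridges, while a hidden orthogonal symmetry cancels every other contribution to the payoff exactly.

Section 2 collects the tools and states the problem. Section 3 proves the results, Section 4 gives two examples, and Section 5 concludes.

**Notation:** $\mathbf 1$ is the all-ones vector and $\mathbf e_i$ is the $i$th unit vector. In dimension $p$, we write $P=I-\frac1p\mathbf 1\mathbf 1^T$ and $\bar x=\frac1p\mathbf 1^Tx$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The largest absolute row sum of $B$ is $\|B\|_\infty$, which is at least $\|B\|$ for symmetric $B$. The bracket $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise. Sets are identified with their indicator vectors.

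## 2. Preliminary

### 2.1 Graph theory

All graphs are simple, undirected and unweighted. If $L_H$ is the Laplacian of $H$, then $\operatorname{cut}_H(s)=s^TL_Hs$ counts the edges leaving the vertex set $s$. The following lemma describes Laplacians that are close to a multiple of $P$.

**Lemma 1.** *Let $B$ be a symmetric $p\times p$ matrix with $B\mathbf 1=0$ and $\|B\|\le\beta<\lambda$. Let $s,t\in\{0,1\}^p$ have $k\ge1$ ones each, and suppose that*
$$(\lambda P+B+\operatorname{diag}\{s+t\})\,x=s-t. \tag{1}$$
*Then*
$$\|(\lambda+1)Px-(s-t)\|\le\frac{\beta\sqrt{2k}}{\lambda-\beta}, \tag{2}$$
$$\bigl|2k(\lambda+1)^2\bar x-(s^TBs-t^TBt)\bigr|\le\frac{2k\beta(\beta+1)}{\lambda-\beta}. \tag{3}$$

*Proof.* Put $h=s-t$, $d=s+t$, $D=\operatorname{diag}\{d\}$ and $y=Px$. Then $Dh=h$ and $d^Th=0$. Summing the rows of (1) gives $d^Tx=0$, that is, $2k\bar x=-d^Ty$. Hence $Dx=Cy$, where $C=D-dd^T/(2k)$. We have $Ch=h$, and $0\preceq C\preceq2I$ by the Cauchy–Schwarz inequality.

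Let $R=(\lambda I+B+C)^{-1}$ and $F=B+C-I$. Then $y=Rh$, $\|R\|\le1/(\lambda-\beta)$, $\|F\|\le\beta+1$ and $Fh=Bh$. Using $(\lambda+1)R=I-RF$ twice, we obtain
$$(\lambda+1)y=h-RBh,\qquad(\lambda+1)^2y=(\lambda+1)h-Bh+RFBh.$$
The first identity gives (2). The second gives
$$2k(\lambda+1)^2\bar x=d^TBh-d^TRFBh.$$
Since $d^TBh=s^TBs-t^TBt$ and $\|d\|\|h\|\le\frac12(\|d\|^2+\|h\|^2)=2k$, (3) follows. ∎

The next two known facts are needed only for Theorem 5.

**Lemma 2.**

1. [21] *Fix an integer $\lambda\ge3$. A uniformly random $\lambda$-regular graph $R$ on an even number $n$ of vertices satisfies $\|L_R-\lambda P\|\le2\sqrt\lambda$ with probability tending to 1 as $n\to\infty$.*
2. [22, 23] *There are constants $d_0$ and $\delta>0$ for which the following is NP-hard. Given an integer $C_0$ and a graph with $N$ vertices and degrees at most $d_0$, distinguish whether its maximum cut is at least $C_0$ or at most $C_0-\delta N$.*

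### 2.2 Two-person zero-sum games

For a real matrix $K$, let $\operatorname{val}K=\max_\pi\min_b\sum_a\pi(a)K(a,b)$, where $\pi$ ranges over probability distributions on the rows. The value is monotone in the entries and is unchanged by duplicating rows or columns. If two games are played side by side and their payoffs are added, then their values add.

A game with a skew-symmetric matrix $\Delta$ has value 0. Extend $\Delta$ bilinearly to mixed strategies. A mixed strategy $\pi$ is *optimal* if $\Delta(\pi,t)\ge0$ for every pure strategy $t$. The Nash equilibria are exactly the pairs of optimal strategies. A pure strategy is *essential* if some optimal strategy gives it positive probability. Essential strategies always exist.

**Lemma 3.** *If $\pi$ is optimal and $\Delta(\pi,t)>0$, then $t$ is not essential.*

*Proof.* Let $\pi'$ be optimal. Then $\sum_{t'}\pi'(t')\Delta(\pi,t')=-\Delta(\pi',\pi)\le0$. All terms of the sum are nonnegative, so $\pi'(t)=0$. ∎

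### 2.3 Alternating machines

Running times refer to multitape Turing machines. Using random access machines would change only the constants in our exponents. Let $\mathrm E=\mathrm{DTIME}(2^{O(N)})$, where $N$ is the input length. The class E is closed under complement. It contains an EXP-complete language, by padding, and a language outside $\mathrm{DTIME}(2^N)$, by the time hierarchy theorem [19].

Every language in E is accepted by an alternating Turing machine in linear space [18]. Tape compression, a step counter and dummy states bring the machine into the following standard form.

- There is one tape, on which the machine uses $N+2$ cells.
- Existential and universal states alternate, and the initial configuration is existential.
- At most two instructions apply to any configuration, and they lead to different states.
- Every computation path from the initial configuration is finite.

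Two players choose the moves at existential and universal configurations, respectively, and a player who cannot move loses. The input is accepted exactly when the existential player has a winning strategy.

### 2.4 Problem statement

Let $G_F$ be a connected graph on $n$ followers, with Laplacian $L$ and neighbor sets $\mathcal N_i$. The leaders $l_0$ and $l_1$ choose $s$ and $t$ from
$$S=\{s\in\{0,1\}^n:\mathbf 1^Ts=k\}.$$
After an affine change of coordinates, their states are $+1$ and $-1$. The followers obey
$$\dot x_i=\sum_{j\in\mathcal N_i}(x_j-x_i)+s_i(1-x_i)+t_i(-1-x_i).$$
By [1, 3], the state converges to the unique solution of
$$(L+\operatorname{diag}\{s+t\})\,x=s-t, \tag{4}$$
and this solution lies in $[-1,1]^n$. The *margin* of $l_0$ is
$$\Delta(s,t)=\tfrac1n\mathbf 1^Tx=-\Delta(t,s).$$
The outcome matrix of [1] has entries $(1-\Delta(s,t))/2$. Thus $\mathcal G^k(G_F)$ is the game in which $l_0$ maximizes $\Delta$ and $l_1$ minimizes it. An *optimal topology* is a pure Nash equilibrium. It exists exactly when some pure strategy is optimal.

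**Definition 1.** The problem LINK asks, given $G_F$, $k$ and a follower $i$, whether some essential strategy of $\mathcal G^k(G_F)$ links to $i$.

## 3. Main results

We first state and prove the universality theorem. We then apply it to exact equilibria, and finally turn to approximate equilibria.

### 3.1 Problem reformulation

Let $\Sigma$ be an alphabet with $q\ge2$ letters. Consider matrices whose rows $a$ and columns $b$ are words in $\Sigma^m$. The $m$ positions are called *registers*.

**Definition 2.** A *test* is a condition $f(a_i)=g(b_j)$, where $f,g:\Sigma\to\Sigma$ are given by tables. It *reads* the registers $i$ and $j$. A *rule system* consists of $r$ rules, each with $\ell$ tests and an integer weight $w_\rho$, such that every register is read by some test. A rule *fires* at $(a,b)$ if all its tests hold. A matrix $K$ is an *$\varepsilon$-model* of the system if
$$K(a,b)=\sum_{\rho\text{ fires at }(a,b)}w_\rho\,\zeta_\rho(a,b),\qquad|\zeta_\rho(a,b)-1|\le\varepsilon .$$

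Taking $f$ or $g$ constant expresses any condition on one register of one word. Trivial tests can be used to give all rules the same length. Every integer matrix can be described with one rule per entry, but a few rules can also describe an exponentially large matrix. Note that $K(a,b)$ is exactly zero when no rule fires.

**Theorem 1.** *Given a rule system, $0<\varepsilon<1$ and an integer $k>4r\ell$, one can construct a connected bipartite graph $G_F$ and a follower $i_+$, in time polynomial in $q$, $k$, $\sum_\rho|w_\rho|$ and $1/\varepsilon$, with the following properties. The game $\mathcal G^k(G_F)$ has distinct strategies $s_a^+,s_a^-$ $(a\in\Sigma^m)$, called legal, such that:*

1. *$\Delta(s,t)<0$ whenever $t$ is legal and $s$ is not;*
2. *$\Delta(s_a^+,s_b^+)=\Delta(s_a^-,s_b^-)=0$ for all $a,b$;*
3. *$\Delta(s_a^+,s_b^-)=\kappa K(a,b)$ for all $a,b$, where $\kappa>0$ and $K$ is an $\varepsilon$-model of the system;*
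4. *every $s_a^+$ links to $i_+$, and no $s_a^-$ does.*

**Corollary 1.** *In Theorem 1, if $\operatorname{val}K>0$, then every essential strategy has the form $s_a^+$. If $\operatorname{val}K<0$, then every essential strategy has the form $s_b^-$. An optimal topology exists if and only if $K$ has a nonnegative row or a nonpositive column.*

*Proof.* Suppose that $\operatorname{val}K>0$, and play a maximin distribution of $K$ on the strategies $s_a^+$. Its margin is zero against every $s_b^+$ and positive against every other strategy. Lemma 3 gives the first claim, and the second is symmetric. For the last claim, an illegal strategy is never optimal. The strategy $s_a^+$ is optimal exactly when row $a$ is nonnegative, and $s_b^-$ is optimal exactly when column $b$ is nonpositive. ∎

### 3.2 Construction of the followers' graph

This subsection proves Theorem 1. We design a matrix $B=\gamma X+Y$ on a set of special followers, called hubs, and then realize it by an unweighted graph. The part $X$ forces the leaders to spell out words. The part $Y$ contains one channel for each rule, which conducts exactly when the rule fires.

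**Keys.** Each occurrence of a test $f(a_i)=g(b_j)$ has a left *slot*, with register $i$, and a right slot, with register $j$. There are $2r\ell$ slots. For each *type* $\theta\in\{+,-\}$, slot $\sigma$ and letter $\alpha$, create a node $(\theta,\sigma,\alpha)$, called a *key*.

**Channels.** We build an auxiliary graph whose edges have signs $\chi_{uv}=\pm1$, with $\chi_{uv}=0$ for non-edges. A *contact* between nodes $u$ and $v$, operated by a key $z$, consists of a new node $\hat z$ and four edges with signs
$$\chi_{uz}=\chi_{u\hat z}=\chi_{\hat zv}=1,\qquad\chi_{zv}=-1.$$
For each rule, create its own *junction* nodes $u_0,\dots,u_\ell$ and $v_{\tau,\alpha}$, where $1\le\tau\le\ell$ and $\alpha\in\Sigma$. We call $u_0$ the input of the rule and $u_\ell$ its output. Let the $\tau$th test be $f(a_i)=g(b_j)$, with left slot $\sigma$ and right slot $\sigma'$. For every letter $\alpha$, insert

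- a contact between $u_{\tau-1}$ and $v_{\tau,f(\alpha)}$, operated by $(+,\sigma,\alpha)$;
- a contact between $v_{\tau,g(\alpha)}$ and $u_\tau$, operated by $(-,\sigma',\alpha)$.

Each key operates at most one contact, and each junction meets at most $2q$ contacts. The nodes other than keys are called *wire nodes*.

**Hubs.** Each node $z$ gives two hubs $z'$ and $z''$. The hubs of a key inherit its type. For each type $\theta$, add $k-4r\ell$ further hubs $(\theta,1),(\theta,2),\dots$ of that type, called *flags*, and put $i_\theta=(\theta,1)$. Add one last hub $\omega$. Let $W$ be the set of hubs and $p=|W|$, so that $q\le p=O(qk)$.

The legal strategy $s_a^\theta$ consists of the flags of type $\theta$ and, for every slot $\sigma$ with register $i$, both hubs of the key $(\theta,\sigma,a_i)$. It has exactly $k$ elements. These strategies are distinct, and statement 4 of the theorem holds.

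**The matrix $X$.** Define a conflict graph $H$ on $W\setminus\{\omega\}$. Two hubs are adjacent in each of the following cases:

- they have opposite types;
- they belong to keys with the same type and the same register, but different letters;
- one of them belongs to a wire node, and the other does not belong to that node.

Since $k\ge5$, an independent set of size $k$ contains no hub of a wire node. It therefore has one type and at most one letter per register. Counting shows that the independent sets of size $k$ are exactly the legal strategies.

Let $X$ be the symmetric integer matrix with
$$x^TXx=-2\sum_{\{i,j\}\text{ edge of }H}(x_i-x_\omega)(x_j-x_\omega).$$
Then $X\mathbf 1=0$. Let $s\subseteq W$ have size $k$. If $\omega\notin s$, then $-\frac12s^TXs$ counts the edges inside $s$. If $\omega\in s$, it counts the edges inside $W\setminus s$. In the second case $W\setminus s$ contains hubs of both types, because each type has at least $k$ hubs. Hence
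$$s^TXs=0\ \text{ if $s$ is legal},\qquad s^TXs\le-2\ \text{ otherwise}. \tag{5}$$

**The matrix $Y$.** Put $\phi_z=\mathbf e_{z'}-\mathbf e_{z''}$ and $\psi=\mathbf e_{i_+}-\mathbf e_{i_-}$. These vectors are orthogonal to each other and to $\mathbf 1$. The hubs $z'$ and $z''$ have the same neighbors in $H$, so $X\phi_z=0$. Define
$$Y=-\sum_{\{u,v\}}\chi_{uv}\bigl(\phi_u\phi_v^T+\phi_v\phi_u^T\bigr)-\sum_{\rho}\bigl(\psi\phi_{\mathrm{in}(\rho)}^T+\phi_{\mathrm{in}(\rho)}\psi^T\bigr),\qquad\nu=\sum_\rho w_\rho\phi_{\mathrm{out}(\rho)},$$
where $\mathrm{in}(\rho)$ and $\mathrm{out}(\rho)$ are the input and output of rule $\rho$. Set
$$\gamma=k\|Y\|_\infty+1,\qquad B=\gamma X+Y,\qquad\beta=\|B\|_\infty,$$
$$\lambda=1000\,pk^3\beta^2\lceil1/\varepsilon\rceil,\qquad\Lambda=2k(\lambda+1)^2(\|\nu\|_1+1).$$
All these numbers are polynomially bounded integers, and $B\mathbf 1=0$.

**The graph.** For distinct hubs $i,j$, the number $c_{ij}=\lambda/p-B_{ij}$ is an integer, and $c_{ij}\ge\lambda/(2p)$. Join $i$ and $j$ by $2c_{ij}$ paths of length two, each with its own new midpoint. Attach to each hub $i$ exactly
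$$\Lambda+\nu_i-1-\sum_{j\ne i}c_{ij}$$
new leaves. This number is nonnegative because $\sum_{j\ne i}c_{ij}\le\lambda+\beta$. The resulting graph $G_F$ is connected and bipartite. Since $\mathbf 1^T\nu=0$, it has $n=p\Lambda$ vertices.

**Property 1.** *If $s,t\subseteq W$, then the vector $x$ of limit states of the hubs is the unique solution of (1), and*
$$\Delta(s,t)=\bar x+\nu^Tx/n. \tag{6}$$

*Proof.* By (4), each leaf has the state of its hub, and each midpoint has the mean state of its two hubs. Eliminating these vertices leaves the Laplacian with weights $c_{ij}$, which is $\lambda P+B$. Thus (4) is equivalent to (1). In the sum of all states, $x_i$ has coefficient $\Lambda+\nu_i$, which gives (6). ∎

**Property 2.** *If $t$ is legal and $s$ is not, then $\Delta(s,t)<0$.*

*Proof.* First let $s\subseteq W$. By (5),
$$s^TBs-t^TBt\le-2\gamma+2k\|Y\|\le-2.$$
The right side of (3) is at most 1, so $\bar x\le-1/(2k(\lambda+1)^2)$. On the other hand,
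$$|\nu^Tx|/n\le\|\nu\|_1/n<1/(2k(\lambda+1)^2).$$
Now (6) gives the claim.

Next let $s\not\subseteq W$, and let $x\in[-1,1]^n$ solve (4). Then $x^TLx\le x^T(s-t)\le2k$. The paths between hubs $i$ and $j$ contribute at least $c_{ij}(x_i-x_j)^2$ to $x^TLx$. Therefore
$$|x_i-x_j|\le\sqrt{4kp/\lambda}\le1/(12k)\qquad(i,j\in W). \tag{7}$$
Let $x_*=\min_{i\in W}x_i$. A vertex $i\in s\setminus W$ has degree $d\le2$, and all its neighbors are hubs. Its equation gives $(d+1)x_i\ge1+dx_*$, so $1-x_i\le\frac23(1-x_*)$. Summing the rows of (4), we get
$$k(1+x_*)\le\sum_{i\in t}(1+x_i)=\sum_{i\in s}(1-x_i)\le\bigl(k-\tfrac13\bigr)(1-x_*).$$
Hence $x_*<-1/(6k)$. By (7), every hub has state below $-1/(12k)$. So does every other vertex outside $s$, since its state is an average of hub states. At most $k$ vertices remain, and thus
$$n\Delta(s,t)\le k-\frac{n-k}{12k}<0.\qquad∎$$

The next property is the exact cancellation on which the construction depends. The symmetry in its proof need not be an automorphism of $G_F$. This is what allows the channels to be wired arbitrarily.

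**Property 3.** *If $s=s_a^\theta$ and $t=s_b^{\theta'}$, then the solution of (1) has $\bar x=0$. If moreover $\theta=\theta'$, then $\Delta(s,t)=0$.*

*Proof.* Regard types as signs. In every key with register $i$, exchange the letters $a_i$ and $b_i$. Also multiply the type of every key and flag by $\theta\theta'$. Fix the wire nodes and $\omega$. This defines an involution of the hubs, with permutation matrix $Q$, that preserves $H$ and exchanges $s$ and $t$. Hence $Q$ commutes with $X$ and with $D=\operatorname{diag}\{s+t\}$.

Let $\mathcal O$ be the span of all the $\phi_z$. The symmetric matrices $Q$, $X$ and $D$ preserve $\mathcal O$, and therefore also $\mathcal O^\perp$. Define a symmetric orthogonal matrix $\Pi$ by
$$\Pi=Q\ \text{ on }\mathcal O^\perp,\qquad\Pi=\theta\theta'I\ \text{ on }\mathcal O.$$
It commutes with $X$ and $D$. Since $\mathbf 1,s,t,\psi\in\mathcal O^\perp$, we have
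$$\Pi\mathbf 1=\mathbf 1,\qquad\Pi(s-t)=-(s-t),\qquad\Pi\psi=\theta\theta'\psi,\qquad\Pi\phi_z=\theta\theta'\phi_z.$$
The first identity shows that $\Pi$ commutes with $P$. The last two show that it commutes with $Y$. By uniqueness in (1), $\Pi x=-x$. So $x$ is orthogonal to every vector fixed by $\Pi$. This includes $\mathbf 1$, and it includes $\nu$ when $\theta=\theta'$. Now use (6). ∎

**Property 4.** *Let $s=s_a^+$, $t=s_b^-$ and $\eta=4/(\lambda(\lambda+1))$. If rule $\rho$ does not fire at $(a,b)$, then $\phi_{\mathrm{out}(\rho)}^Tx=0$. If it fires, then*
$$\phi_{\mathrm{out}(\rho)}^Tx=\frac{4\eta^{2\ell}}{(\lambda+1)\lambda^{2\ell+1}}\,\zeta\qquad\text{with }|\zeta-1|\le\varepsilon.$$

*Proof.* Put $\xi_z=\phi_z^Tx$. Let $d_z=1$ if the hubs of node $z$ are linked by a leader, and $d_z=0$ otherwise. No hub is linked by both leaders. Multiplying (1) by $\phi_z^T$ gives
$$(\lambda+d_z)\xi_z=2\sum_u\chi_{zu}\xi_u+2[z\text{ is an input}]\,\psi^Tx. \tag{8}$$
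For a contact between $u$ and $v$ operated by $z$, this reads
$$\xi_z=\frac{2(\xi_u-\xi_v)}{\lambda+d_z},\qquad\xi_{\hat z}=\frac{2(\xi_u+\xi_v)}{\lambda}.$$
The contact therefore contributes
$$4\Bigl(\frac1\lambda+\frac1{\lambda+d_z}\Bigr)\xi_u+4\Bigl(\frac1\lambda-\frac1{\lambda+d_z}\Bigr)\xi_v$$
to the right side of (8) at $u$. At $v$ it contributes the same expression with $u$ and $v$ exchanged. The second coefficient is 0 if $d_z=0$. It is $\eta$ if $d_z=1$, in which case we call the contact *closed*.

The values at the junctions of rule $\rho$ thus satisfy
$$T\xi=2(\psi^Tx)\,\mathbf e_{u_0}.$$
The diagonal entries of the symmetric matrix $T$ lie in $[\lambda-16q/\lambda,\lambda]$. Its off-diagonal entries are $-\eta$ at closed contacts and 0 elsewhere. The $\tau$th test has exactly two closed contacts: one joins $u_{\tau-1}$ to $v_{\tau,f(a_i)}$, and the other joins $v_{\tau,g(b_j)}$ to $u_\tau$. So each junction meets at most two closed contacts, and
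$$\|T-\lambda I\|\le16q/\lambda+2\eta\le1.$$

If a test fails, then $u_0$ and $u_\ell$ lie in different components of the graph of closed contacts. The invertible matrix $T$ is block diagonal along these components, so $\xi_{u_\ell}=0$.

If all tests hold, the component of $u_0$ is a path with $2\ell$ edges that ends at $u_\ell$. Let $T_0$ be its tridiagonal block. Cramer's rule gives $\xi_{u_\ell}=2(\psi^Tx)\eta^{2\ell}/\det T_0$. This is the stated formula, with
$$\zeta=\frac{(\lambda+1)\psi^Tx}{2}\cdot\frac{\lambda^{2\ell+1}}{\det T_0}.$$
Since $\psi^Tx=\psi^TPx$ and $\psi^T(s-t)=2$, inequality (2) shows that the first factor is within $\beta\sqrt k/(\lambda-\beta)\le\varepsilon/3$ of 1. The eigenvalues of $T_0$ lie in $[\lambda-1,\lambda+1]$, and $2\ell+1\le k$. So the second factor is within $2k/\lambda\le\varepsilon/3$ of 1. Hence $|\zeta-1|\le\varepsilon$. ∎

*Proof of Theorem 1.* The size bound and statement 4 were noted in the construction. Properties 2 and 3 give statements 1 and 2. By (6) and Property 3,
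$$\Delta(s_a^+,s_b^-)=\frac1n\sum_\rho w_\rho\,\phi_{\mathrm{out}(\rho)}^Tx.$$
Property 4 now gives statement 3, with $\kappa=4\eta^{2\ell}/\bigl(n(\lambda+1)\lambda^{2\ell+1}\bigr)$. ∎

### 3.3 General case: exact equilibria

We need a matrix game that encodes a long computation and tolerates relative errors. Fix an alternating machine $M$ in the form of Section 2.3, and fix its input. Pad the tape with blanks to any finite length of at least $N+2$, and close it into a cycle. This does not affect the computation from the initial configuration $E_0$.

Let $A$ and $E$ range over all universal and all existential configurations on this tape, respectively. Write $\to$ for one step. For $w>0$, define
$$K_M^w(A,E)=w[E\to A]-[A\to E]-[E=E_0].$$

**Lemma 4.** *If $M$ accepts, then $\operatorname{val}K_M^3\ge0$. If $M$ rejects, then $\operatorname{val}K_M^w<0$ for every $w>0$.*

*Proof.* Suppose that $M$ accepts. Fix a winning move $\sigma(E)$ at each winning existential configuration reachable from $E_0$. Let $N_j(E)$ count the paths of $2j$ steps from $E_0$ to $E$ that follow $\sigma$. Then $\sum_EN_j(E)\le2^j$. Put
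$$y(E)=\sum_{j\ge0}3^{-j}N_j(E),\qquad\pi(A)=\sum_{E:\,\sigma(E)=A}y(E).$$
The move $\sigma(E)$ is defined whenever $y(E)>0$. Hence the total mass of $\pi$ lies in $[1,3]$, and
$$\sum_{A:\,E\to A}\pi(A)\ \ge\ y(E)=[E=E_0]+\frac13\sum_{A:\,A\to E}\pi(A).$$
Multiplying by 3 shows that $\sum_A\pi(A)K_M^3(A,E)\ge0$ for every $E$. Normalizing $\pi$ proves the first claim.

For the second claim, suppose that a distribution $\pi$ with support $\mathcal U$ earns a nonnegative payoff in every column of $K_M^w$. Column $E_0$ shows that $E_0$ has a successor in $\mathcal U$. If $A\in\mathcal U$ and $A\to E$, then column $E$ shows that $E$ also has a successor in $\mathcal U$. So the existential player can always move into $\mathcal U$ and is never stuck. All plays from $E_0$ are finite, and therefore $M$ accepts. ∎

**Theorem 2.**

1. *LINK can be decided, and an essential strategy can be found, in time $n^{O(k)}$.*
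2. *With $k$ as part of the input, LINK is EXP-complete.*
3. *There are absolute constants $c>0$ and $k_0$ such that, for every fixed $k\ge k_0$, no deterministic algorithm decides LINK, or finds an essential strategy, in time $O(n^{ck})$.*

*Both lower bounds hold on connected bipartite graphs, even under the promise that the given follower is linked either by all essential strategies or by none.*

*Proof.* By (4), each entry of $\Delta$ is a rational number computable in time polynomial in $n$. The optimal strategies form the polytope of distributions $\pi$ with $\Delta(\pi,t)\ge0$ for all $t\in S$. Maximizing $\sum_s\pi(s)s_i$ over this polytope decides LINK and produces an essential strategy. The time is polynomial in $n\binom nk$. This proves statement 1 and membership in EXP.

For the lower bounds, let $\mathcal L\in\mathrm E$. Take machines $M$ for $\mathcal L$ and $M'$ for its complement. We may assume that they have a common tape alphabet $\Gamma$, at least as large as either state set. Consider an input of length $N$.

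*Step 1: a matrix game.* The row player chooses a universal configuration $A$ of $M$ and an existential configuration $E'$ of $M'$. The column player chooses an existential configuration $E$ of $M$ and a universal configuration $A'$ of $M'$. The payoff is
$$K_M^6(A,E)-K_{M'}^6(A',E'). \tag{9}$$

*Step 2: its rules.* Let $\mu\ge1$ be an integer. Give each cyclic tape $\mu$ blocks of length $\lceil N/\mu\rceil+2$, and always list the tape starting from the head. Let $\Sigma$ be the set of possible blocks, so that
$$q=|\Gamma|^{\lceil N/\mu\rceil+2}.$$
A configuration occupies $\mu$ registers for the tape and one for the state. The state is decoded by a surjection from $\Sigma$ onto the universal or the existential states, as appropriate. This encoding only duplicates rows and columns. Each player uses $m=2(\mu+1)$ registers.

An instruction overwrites the first letter and rotates the tape by at most one cell. Each new block therefore consists of at most two segments, each of which is a function of one old block. So $2\mu$ tests check that one tape results from the other under this instruction. Three more tests check the old state, the scanned letter and the new state.

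We use one such rule for each instruction, with its weight in (9). For each machine we add one rule that recognizes its initial configuration, which takes $\mu+1$ tests. This describes (9) by a rule system with $\ell=2\mu+3$. The number $r$ of rules depends only on $\mathcal L$.

*Step 3: the sign of the value.* Let $K$ be any $\frac13$-model of this system. Bounding the positive and negative terms separately gives the entrywise inequalities
$$\tfrac43K_M^{3}(A,E)-\tfrac23K_{M'}^{12}(A',E')\ \le\ K\ \le\ \tfrac23K_M^{12}(A,E)-\tfrac43K_{M'}^{3}(A',E').$$
Each bound is a sum of two games played side by side, with the roles of the players reversed in the second. If the input is in $\mathcal L$, then $M$ accepts and $M'$ rejects. By Lemma 4,
$$\operatorname{val}K\ge\tfrac43\operatorname{val}K_M^3-\tfrac23\operatorname{val}K_{M'}^{12}>0.$$
If the input is not in $\mathcal L$, the upper bound gives $\operatorname{val}K<0$ in the same way.

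Apply Theorem 1 with $\varepsilon=\frac13$ and any $k\ge21r\mu$, noting that $21r\mu>4r\ell$. By Corollary 1, all essential strategies link to $i_+$ if the input is in $\mathcal L$, and none does otherwise. So the answer to LINK, or any one essential strategy, decides membership in $\mathcal L$.

*Step 4: the parameters.* For statement 2, let $\mathcal L$ be EXP-complete, and take $\mu=N$ and $k=21rN$. Then $q$ is constant, and the reduction takes polynomial time.

For statement 3, fix $\mathcal L\in\mathrm E\setminus\mathrm{DTIME}(2^N)$. Given $k\ge21r$, take $\mu=\lfloor k/(21r)\rfloor\ge k/(42r)$. The time of the reduction is bounded by a fixed polynomial in $q$, $k$ and $N$. Hence both this time and $n$ are at most $C_k2^{c_1N/k}$, where $C_k$ is independent of $N$, and $c_1$ is independent of $N$ and $k$.

Put $c=1/(2c_1)$ and $k_0=\max\{21r,2c_1\}$. For $k\ge k_0$, an algorithm running in time $O(n^{ck})$ would decide $\mathcal L$ in time $O(2^{N/2})$. This contradicts the choice of $\mathcal L$. ∎

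The answers requested in Theorem 2 are one bit or one set of $k$ followers, so the lower bound does not come from the length of the output. The next result shows that a complete equilibrium can also be very large.

**Theorem 3.** *For all $k\ge9$ and $q\ge2$, there is a connected graph with $n\le(qk)^{O(1)}$ followers on which every optimal mixed strategy uses exactly $q^{\lfloor(k-1)/8\rfloor}$ pure strategies. For $q\ge k$, this number is $n^{\Omega(k)}$.*

*Proof.* Take $m=\ell=\lfloor(k-1)/8\rfloor$ and two rules. The first has weight $3q$ and requires $a=b$. The second has weight $-1$ and requires $a_{i+1}=b_i$ for all $i<m$. Apply Theorem 1 with $\varepsilon=\frac13$.

Every column sum of $K$ is at least $2q-\frac43q>0$, so $\operatorname{val}K>0$. By Corollary 1, every optimal strategy is a distribution $\pi$ on the $s_a^+$, and it satisfies $\pi^TK\ge0$. Suppose that $\pi(a)>0$ and $b=(a_2,\dots,a_m,\alpha)\ne a$. Then $K(a,b)<0$. The only positive entry of column $b$ is in row $b$, so $\pi(b)>0$. Every word can be reached from every other by such shifts. Hence all $q^m$ words have positive probability. ∎

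We now return to the optimal topologies of [1].

**Theorem 4.** *Given $G_F$ and $k$, it is $\Sigma_2^p$-complete to decide whether $\mathcal G^k(G_F)$ has an optimal topology.*

*Proof.* The condition is $\exists s\,\forall t:\Delta(s,t)\ge0$, so the problem is in $\Sigma_2^p$. Deciding whether $\exists x\,\forall y:\Phi(x,y)$, for a formula $\Phi$ in 3-DNF, is $\Sigma_2^p$-complete [20]. We may assume that $x$ and $y$ have equal length.

Use binary row words $(x,\alpha_1,\alpha_2)$ and column words $(y,\alpha_1',\alpha_2')$, with the following rules:

- one rule of weight $-1$ that reads all registers and always fires;
- for each term of $\Phi$, a rule of weight 3 that requires this term and $\alpha_1=0$;
- one rule of weight 3 that requires $\alpha_1=1$ and $\alpha_2=\alpha_2'$.

In a $\frac13$-model, an entry is positive if a rule of weight 3 fires, and negative otherwise. By the last rule, every column has a positive entry. Every row with $\alpha_1=1$ has a negative entry. A row with $\alpha_1=0$ is nonnegative exactly when $\Phi(x,y)$ holds for all $y$. Theorem 1, with $k=4r\ell+1$, and Corollary 1 complete the reduction. ∎

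**Remark 1.** For $k=1$, the criterion of [1] decides in polynomial time whether an optimal topology exists. By Theorem 4, no such criterion covers all $k$ unless $\mathrm P=\mathrm{NP}$.

**Remark 2.** Theorems 2 and 3 concern exact equilibria, and the scale $\kappa$ in Theorem 1 is very small. This restriction matters. By Hoeffding's inequality and a union bound, some list of $O(k\varepsilon^{-2}\log n)$ samples from an optimal strategy, played uniformly, guarantees margin $-\varepsilon$. The next subsection shows that such approximate strategies are still hard to find, under a standard assumption.

### 3.4 Graphs of bounded degree

**Theorem 5.** *There are constants $\varepsilon_0>0$ and $d_1$ such that the following holds unless $\mathrm{NP}=\mathrm{RP}$. No randomized polynomial-time algorithm, given a connected graph $G_F$ with $n$ even and degrees at most $d_1$, and given $k=n/2$, outputs a random $s\in S$ with $\mathbb E\,\Delta(s,t)\ge-\varepsilon_0$ for all $t\in S$.*

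*Proof.* Take an instance $(H_0,C_0)$ of Lemma 2(2) with $N$ vertices. Let $j$ be a large constant integer, and put $b=j^2$ and $\lambda=j^3$. Start from two disjoint copies of $H_0$. Replace each vertex by $b$ vertices and each edge by a complete bipartite graph. The resulting graph $H$ has $n=2bN$ vertices and degrees at most $d_0b$.

The size of a cut of $H$ is multilinear in the fractions of the vertex classes that lie on one side. Hence the maximum cut $\mathrm{mc}(H)$ equals $2b^2\,\mathrm{mc}(H_0)$. It is attained by a set $t^*$ of size $n/2$, obtained by using opposite sides in the two copies. With $C=2b^2C_0$, we must distinguish $\mathrm{mc}(H)\ge C$ from $\mathrm{mc}(H)\le C-\delta bn$.

Let $R$ be a uniformly random $\lambda$-regular graph on the same vertices. For fixed $\lambda$, rejection sampling from the configuration model produces it in polynomial time with probability tending to 1. Put $G_F=H\cup R$, whose degrees are at most $d_1=d_0b+\lambda$.

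Each pair of vertices is an edge of $R$ with probability $\lambda/(n-1)$, so the expected number of edges common to $H$ and $R$ is bounded. With probability tending to 1, there are at most $n$ common edges and the bound of Lemma 2(1) holds. In that event $G_F$ is connected, and $L=\lambda P+B$ with
$$B=L_{H\setminus R}+(L_R-\lambda P),\qquad\|B\|=O(j^2),\qquad s^TBs=\operatorname{cut}_H(s)+O(nj^{3/2}).$$
The implied constants depend only on $d_0$. Applying (3) with $p=n=2k$ gives
$$\bigl|n(\lambda+1)^2\Delta(s,t)-\operatorname{cut}_H(s)+\operatorname{cut}_H(t)\bigr|=O(nj^{3/2}).$$
Fix $j$ so large that this error is at most $\delta bn/4$, and put $\varepsilon_0=\delta b/(4(\lambda+1)^2)$.

Suppose that the algorithm exists. Its guarantee against $t^*$ gives
$$\mathbb E\,[\mathrm{mc}(H)-\operatorname{cut}_H(s)]\le\delta bn/2.$$
By Markov's inequality, $\operatorname{cut}_H(s)>\mathrm{mc}(H)-\delta bn$ with probability at least $\frac12$. Accept the instance exactly when the algorithm returns a set with $\operatorname{cut}_H(s)>C-\delta bn$, and reject if the sampling fails or $G_F$ is disconnected. A no-instance is never accepted. A sufficiently large yes-instance is accepted with probability at least $\frac13$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

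## 4. Examples

This section illustrates the construction with two exact calculations.

**Example 1.** Let $G_F$ be the cycle $1,2,3,4$, and let $k=2$. For $s=\{1,3\}$ and $t=\{1,2\}$, equation (4) gives
$$x=\tfrac1{37}(-1,-9,11,5)^T,\qquad\Delta(s,t)=\tfrac3{74}.$$
By symmetry, each of the independent sets $\{1,3\}$ and $\{2,4\}$ beats all four adjacent pairs, and the two independent sets tie. This is the pattern of Properties 2 and 3 on a small graph. It also shows that the ties between all strategies on circulant graphs, proved in [1] for $k=1$, do not persist for $k=2$.

**Example 2.** Take $q=2$ and $k=17$ in Theorem 3, so that $m=2$. With the words ordered as $00,01,10,11$, the two rules describe the matrix
$$\begin{pmatrix}5&-1&0&0\\0&6&-1&-1\\-1&-1&6&0\\0&0&-1&5\end{pmatrix}.$$
The followers' graph reproduces all its signs and zeros. An optimal strategy that uses $00$ must use $01$, because of the second column. The third and fourth columns then force $10$ and $11$. Likewise, $11$ forces $10$, and $10$ forces $00$. So no optimal topology exists, and in every equilibrium each leader randomizes over exactly four sets of 17 followers.

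## 5. Conclusion

We studied the two-leader consensus game for a general number of links. First, we showed that unweighted undirected networks simulate matrix games given by equality rules, with small relative errors and exact zeros. Second, we deduced that deciding whether a follower is linked in an exact equilibrium is EXP-complete, and that finding one strategy used in such an equilibrium takes deterministic time $n^{\Theta(k)}$ in the worst case, for large fixed $k$. Third, with $k$ in the input, we proved that the existence of an optimal topology is $\Sigma_2^p$-complete, and that some constant accuracy cannot be reached efficiently unless $\mathrm{NP}=\mathrm{RP}$.

Efficient exact methods for general $k$ must therefore restrict the followers' graph. Future work may examine trees and planar graphs, and may seek the best share that a leader can guarantee in randomized polynomial time.
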